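# Feedback Parity and the Complexity of Financial Networks with Credit Default Swaps

Claude

*Autonomous unpublished manuscript*

### Abstract

Clearing a financial network with credit default swaps (CDSs) is PPAD-complete, and the difficulty has been traced to naked CDS positions on cycles of dependencies. We show that the *parity* of these cycles is decisive. Call a cycle even or odd according to the number of naked positions on it. Throughout, there are no default costs, and every CDS writer also owes some debt.

Our main result concerns networks in which every cycle is odd. We compute their unique clearing vector to within distance $\varepsilon$ in time quasi-polynomial in the input length and $\log(1/\varepsilon)$. The time is polynomial if each strong component of the dependency graph is 2-connected or has a planar incidence graph. The algorithm uses only Lipschitz continuity and the signs of the dependencies, so it applies to general bounded systems without positive feedback loops.

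This yields a classification by the number of banks needed to meet all cycles of each parity, with $\varepsilon$ given in binary. If one bank meets all even cycles, approximate clearing takes quasi-polynomial time. If there is no odd cycle, it lies in PLS and has an FPTAS. Every remaining class is PPAD-complete.

## 1 Introduction

Since the crisis of 2008, regulators have asked which features of a financial network make it hard to understand. Schuldenzucker, Seuken and Battiston (2017) gave this question a computational form. They studied the *clearing problem*: given the contracts among banks and the assets left after a shock, determine what fraction of its obligations each bank can pay. With debt alone, this takes polynomial time (Eisenberg and Noe, 2001). With CDSs, they proved that even an approximate solution is PPAD-hard to find.

They then looked for the origin of this hardness. A CDS position is *naked* if the protection exceeds the holder's debt claim on the reference entity. If no naked position lies on a cycle of dependencies, there is a fully polynomial-time approximation scheme (FPTAS). They therefore proposed naked positions on cycles as the structural origin of the complexity.

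However, such cycles are of two kinds. A naked position turns one bank's loss into another's gain. Around a cycle with an *even* number of them, a loss returns as a loss, and defaults can be self-fulfilling. Around a cycle with an *odd* number, a loss returns as a gain. If all cycles are odd, the outcome is unique, but iterating the clearing equations can oscillate forever. This raises two questions:

1. If the structure of a network guarantees a unique outcome in this way, can we compute that outcome?
2. How much feedback of each kind does hardness require?

We answer both for non-degenerate networks without default costs. For networks with only odd cycles, we first give a polynomial-time algorithm when the dependency graph is strongly connected and either 2-connected or planar in a suitable sense (Section 3). We then handle all such networks in quasi-polynomial time (Section 4). There is no restriction on notionals or on the number of interlocking cycles, and the output is close to the exact clearing vector. Whether the general case takes polynomial time remains open.

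For the second question, we count the banks needed to meet all even cycles and those needed to meet all odd cycles. With $\varepsilon$ in binary, two of the former and one of the latter suffice for PPAD-completeness. Neither number can be lowered unless PPAD has quasi-polynomial algorithms or is contained in PLS (Section 5).

Earlier work has sharpened the hardness of general networks. Ioannidis, de Keijzer and Ventre (2022) proved exact clearing FIXP-complete and related cycle structure to irrational solutions. Ioannidis, de Keijzer and Ventre (2023) and Dohn, Hansen and Klinkby (2024) gave explicit inapproximability bounds. Čertík (2026) located the threshold between hard and easy errors at $0.2712\ldots$. The closest algorithms for arbitrarily small error are the FPTAS above and the exact algorithm of Ioannidis, de Keijzer and Ventre (2023) for covered CDSs with a central debtor. Both exclude naked positions from cycles.

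Uniqueness in the absence of positive feedback is classical, both in qualitative economics (Bassett, Maybee and Quirk, 1968) and as Thomas's rule in biology (Soulé, 2003). Robertson, Seymour and Thomas (1999) and McCuaig (2004) characterized the underlying graphs. We use their characterization to *solve* nonlinear equations on these graphs, for which we know of no earlier quasi-polynomial algorithm. Related tractable complementarity problems have a Hessenberg P-matrix (Gärtner and Sprecher, 2012), or a solution whose signs are determined by those of the data (Kakimura, 2008). Recent algorithms for nonexpansive maps (Daskalakis, Farina and Zhang, 2026; arXiv:2612.20066) do not apply, since our maps can be expansive in every norm.

### Techniques Used

A query to one equation rules out an orthant of candidate solutions. Following Chen, Li and Yannakakis (2024), we use a fixed-point theorem to obtain a *balanced* query, which rules out many candidates whatever the answer. Maintaining a distribution over all remaining candidates appears too expensive, so we keep only consistent marginals on seven coordinates, as in Sherali and Adams (1990).

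The main step is to show that balanced queries exist for these marginals too. We obtain this from a proof of uniqueness that only adds up local inequalities. In the planar case it is a count of sign changes, in the tradition of Cauchy's rigidity lemma and of Gortler, Gotsman and Thurston (2006). We show that the count survives the gluing operation in the structure theorem. Perturbations at many scales handle ties, and an entropy argument bounds the number of queries.

### Basic Notation

Let $[x]=\min(1,\max(0,x))$ and $x_+=\max(0,x)$. The norm $\|\cdot\|$ is the maximum norm, and $0<\varepsilon\le1$. In a digraph, paths and cycles are directed and simple, and a *component* is a strongly connected component. A digraph is *2-connected* if it is strongly connected and remains so after deleting any vertex. Strongly connected digraphs with at most two vertices count as 2-connected.

## 2 Financial Networks and Their Feedback Cycles

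### 2.1 The Model

We use the model of Schuldenzucker, Seuken and Battiston (2017) without default costs. There are $n$ banks, and all data are nonnegative rationals. Bank $i$ has external assets $e_i$ and owes bank $j$ a debt $c^\emptyset_{i,j}$. It also writes CDSs to $j$ on reference entity $k$ with notional $c^k_{i,j}$. The banks named in a contract are distinct. At recovery rates $r\in[0,1]^n$, liabilities and assets are

$$l_{i,j}(r)=c^\emptyset_{i,j}+\sum_k(1-r_k)c^k_{i,j},\qquad l_i(r)=\sum_jl_{i,j}(r),\qquad a_i(r)=e_i+\sum_jr_jl_{j,i}(r).$$

All systems are *non-degenerate*: every CDS writer owes some debt. The *update function* is $F_i(r)=\min(1,a_i(r)/l_i(r))$, with $F_i=1$ if $i$ writes no contract. A *clearing vector* is a fixed point of $F$. An *$\varepsilon$-solution* is an $r\in[0,1]^n$ with $\|F(r)-r\|\le\varepsilon$.

A bank is *funded* if its external assets cover the total notional of the contracts it writes. For such a bank, $F_i=1$.

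### 2.2 The Dependency Graph

We use the colored dependency graph of Schuldenzucker, Seuken and Battiston (2020), with signs for colors and with edges into funded banks omitted.

**Definition 1** (Dependency Graph)**.** For each bank $i$ that is not funded:

- there is a *positive* edge $k\to i$ if $k$ writes a contract held by $i$, or if $i$ writes a CDS on $k$;
- there is a *negative* edge $k\to i$ if $i$ has a naked position toward $k$, that is, $\sum_jc^k_{j,i}>c^\emptyset_{k,i}$.

Both edges may be present. The sign of a path is the product of its edge signs. A cycle is *even* or *odd* according to its number of negative edges. A loopless signed digraph is *odd* if all its cycles are odd.

For example, let three banks have no external assets and owe 1 each to an outside creditor. Arrange them in a ring, each holding a CDS of notional 2 on its predecessor from a funded writer. The graph is odd, and the three banks clear at $2/3$. Iteration from full recovery alternates between 1 and 0.

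Odd graphs can be much richer. Draw a graph without crossings on a cylinder, with all edges advancing in the same direction around the axis by less than a full turn. Make an edge negative when it crosses a fixed line parallel to the axis. Every cycle winds around once, so the graph is odd. It can contain arbitrarily large grids of interlocking cycles.

### 2.3 Effects of Parity

Our algorithms use only the following properties of $F$.

**Definition 2.** A map $F:\mathbb R^n\to[0,1]^n$ *respects* a signed digraph $D$ with integer constant $L\ge1$ if each $F_i$ is

- $L$-Lipschitz in every coordinate and nonincreasing in $x_i$;
- nondecreasing in $x_j$, for $j\ne i$, unless there is a negative edge $j\to i$;
- nonincreasing in $x_j$, for $j\ne i$, unless there is a positive edge $j\to i$.

Extend the update function to $\mathbb R^n$ by truncating its arguments. It then respects the dependency graph. Indeed, $F_i$ does not depend on $r_i$, the function $l_i$ is nonincreasing, and

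$$\partial a_i/\partial r_k=l_{k,i}(r)-\sum_jr_jc^k_{j,i}.$$

Without a naked position this derivative is nonnegative. Without a positive edge it is nonpositive, and $l_i$ does not depend on $r_k$. By non-degeneracy, $\log L$ is polynomial in the input length.

Changing one coordinate at a time, we can write

$$F(x)-F(y)=J(x-y),\tag{1}$$

where $|J_{ij}|\le L$, $J_{ii}\le0$, and each nonzero off-diagonal $J_{ij}$ has the sign of an edge $j\to i$. Put $f(x)=x-F(x)$ and $\Gamma=n!\,(1+L)^n$. The next two lemmas are standard.

**Lemma 1.** *Let $F$ respect $D$, and let $U$ induce an odd subgraph. If $x$ and $y$ agree outside $U$, then*

$$\|x-y\|\le\Gamma\max_{i\in U}|f_i(x)-f_i(y)|.$$

*Any values outside $U$ have a unique completion with $f_i=0$ for all $i\in U$. This completion is $\Gamma L$-Lipschitz in each given value.*

*Proof.* Expand the determinant of $I-J$, restricted to $U$, over permutations. A fixed index contributes $1-J_{ii}\ge1$. A cycle contributes minus the product of its entries of $J$, which is nonnegative because the cycle is odd. So the determinant is at least 1, and Cramer's rule gives the inequality.

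Completions exist by Brouwer's theorem and are unique by the inequality. Changing one given value by $t$ changes each $f_i$, $i\in U$, by at most $L|t|$. This gives the last claim. $\square$

**Lemma 2.** *If a strongly connected signed digraph has no odd cycle, there is $z\in\{\pm1\}^n$ such that every edge $j\to i$ has sign $z_iz_j$.*

*Proof.* Closed walks decompose into cycles and so are positive. All walks from a fixed vertex to $i$ can be closed by the same return walk. They therefore have a common sign $z_i$. $\square$

*Remark* 1. Suppose banks owe 1 to an outside creditor and interact only by holding CDSs from a funded writer, as in the original hardness proof. Then oddness is also necessary for the graph to guarantee uniqueness. On an even cycle, give each bank no external assets, notional 3 on its predecessor, and total notional at most $1/3$ elsewhere. The two boxes in which these banks alternate between $\{1\}$ and $[0,1/3]$ are invariant, so each contains a clearing vector.

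## 3 The Complexity of Clearing 2-Connected and Planar Odd Networks

Let $D$ be odd and strongly connected. It has no parallel edges of opposite signs, since one of them would lie on an even cycle. Its *sign matrix* $S$ has $S_{ii}=1$, $S_{ij}=-\operatorname{sign}(j\to i)$ for edges, and zeros elsewhere. Thus $S_{ij}f_i$ is nondecreasing in $x_j$. The *incidence graph* is the undirected bipartite graph joining row $i$ to column $j$ when $S_{ij}\neq0$. In the cylinder example it is planar.

**Theorem 1.** *Let $D$ be odd and strongly connected. Suppose that it is 2-connected or has a planar incidence graph. Given $D$, $L$ and an oracle for a map $F$ that respects $D$ with constant $L$, we can deterministically compute the fixed point of $F$ to within distance $\varepsilon$ in time polynomial in $n$, $\log L$ and $\log(1/\varepsilon)$. Oracle answers need only have accuracy $\varepsilon/(4\Gamma)$.*

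We first construct a local proof of uniqueness and then turn it into an algorithm.

### 3.1 Counting Schemes

For $\sigma\in\{\pm1\}^n$, call row $i$ *mixed* if the numbers $S_{ij}\sigma_j$ include both $+1$ and $-1$. This means that some edge $j\to i$ has sign $\sigma_i\sigma_j$.

A strongly connected graph is odd exactly when no $\sigma$ mixes all rows. If all rows are mixed, following such edges backward finds an even cycle. Conversely, given an even cycle, propagate signs around it and then outward along a spanning forest. We need a version of this fact for distributions that are only locally consistent.

A *local distribution of order $d$* on $\Omega^n$, with $\Omega$ finite, is a family $\nu$ of distributions $\nu_T$ on $\Omega^T$, for $|T|\le d$, that agree on common coordinates. The order is 7 unless stated otherwise. It defines an expectation $\mathbb E_\nu$ for sums of functions of at most $d$ coordinates. Applying a map to each coordinate preserves the order, and conditioning on an event about one coordinate lowers it by at most one. For $d\ge3$, the probabilities of disagreement among the variables $\pm\sigma_j$ satisfy the triangle inequality.

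A *test* on a pair $jk$ is the indicator of $\sigma_j=\sigma_k$ or of $\sigma_j\ne\sigma_k$.

**Definition 3** (Counting Scheme)**.** A *counting scheme* for an $n\times n$ matrix with entries in $\{0,\pm1\}$ assigns to each row $i$ a graph $G_i$ of treewidth at most 2 on the columns, and an integer combination $\Lambda_i(\sigma)$ of tests on edges of $G_i$, such that:

- **(C1)** $\Lambda_i(\sigma)\ge2$ whenever row $i$ is mixed.
- **(C2)** $\sum_i\mathbb E_\nu\Lambda_i\le2n-2$ for every local distribution $\nu$.
- **(C3)** $\mathbb E_\nu\Lambda_i\ge0$ for every local distribution $\nu$ of order 3.

A scheme remains valid if we negate a row or replace entries by zero. If we negate column $j$, we substitute $-\sigma_j$ for $\sigma_j$.

**Proposition 1.** *Under the assumptions of Theorem 1, a counting scheme for $S$ with polynomially bounded coefficients can be found in polynomial time.*

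### 3.2 Constructing a Counting Scheme

We identify a matrix with its signed incidence graph. A *brace* is a connected bipartite graph in which every matching of at most two edges extends to a perfect matching. A bipartite graph is *Pfaffian* if it has a signing under which all nonzero terms of the determinant agree. The proof of Lemma 1 shows that $S$ is such a signing. To *glue* two graphs along a 4-cycle means to take their union when they intersect in exactly that cycle and each has a further vertex. We use two known results.

**Theorem** (Kasteleyn, 1967)**.** *A 2-connected plane bipartite graph with equally many rows and columns has a signing, computable in polynomial time, in which every face boundary of length $2\ell$ has sign product $(-1)^{\ell+1}$. The same formula holds for every cycle whose deletion leaves a graph with a perfect matching.*

**Theorem** (Robertson, Seymour and Thomas, 1999; McCuaig, 2004)**.** *The incidence graph of a 2-connected digraph with at least three vertices is a brace. Every Pfaffian brace is either the Heawood graph, which is 3-regular with seven rows, or a spanning subgraph of a graph built from planar braces by repeated gluing along 4-cycles. Such a construction can be found in polynomial time.*

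Write $\chi_i^{jk}$ for the test $S_{ij}\sigma_j\ne S_{ik}\sigma_k$, using whichever signing is under discussion.

**Lemma 3** (Planar Graphs)**.** *Give a 2-connected plane bipartite graph with $n$ rows and $n$ columns Kasteleyn's signing. Let $\Lambda_i$ count the sign changes of $S_{ij}\sigma_j$ in the cyclic order around row $i$. This is a counting scheme. Moreover, $\mathbb E_\nu\Lambda_i\ge2\,\mathbb E_\nu\chi_i^{jk}$ for all neighbors $j,k$ of row $i$ and all $\nu$ of order 3.*

*Proof.* Conditions (C1) and (C3) are immediate, and $G_i$ is a cycle or an edge. The last claim is the triangle inequality along the two arcs from $j$ to $k$.

For (C2), consider a face of length $2\ell$ with columns $j_0,\dots,j_\ell=j_0$. It has $\ell$ corners at rows. Choose signs $s_0,\dots,s_\ell$ so that a change at corner $t$ means $s_{t-1}\sigma_{j_{t-1}}=s_t\sigma_{j_t}$. Then $s_\ell/s_0$ is $(-1)^\ell$ times the sign product of the face, so $s_\ell=-s_0$. By the triangle inequality, the expected number of corners without a change is at least $\Pr(\sigma_{j_0}\ne-\sigma_{j_0})=1$.

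The face therefore contributes at most $\ell-1$ expected changes. Summing over faces gives the number of edges minus the number of faces. By Euler's formula this is $2n-2$. $\square$

**Lemma 4** (Gluing)**.** *Every graph built from planar braces by gluing along 4-cycles has a signing with a counting scheme.*

*Proof.* We prove this by induction, together with two further properties.

(a) Every 4-cycle has sign product $-1$, and there is no subgraph $K_{2,3}$.

(b) If row $i$ and columns $j,k$ lie on a 4-cycle, then $jk$ is an edge of $G_i$, and $\mathbb E_\nu\Lambda_i\ge2\,\mathbb E_\nu\chi_i^{jk}$ for $\nu$ of order 3.

The first half of (a) implies the second, because the sign products of the three 4-cycles in a $K_{2,3}$ multiply to $+1$.

For a planar brace, use Lemma 3. Deleting a 4-cycle leaves a perfect matching, so (a) holds. Add the pairs required by (b) to $G_i$ with coefficient zero. No two of these chords cross. Otherwise two 4-cycles would cross at row $i$ and would have to meet again in their other row, giving a $K_{2,4}$. So $G_i$ is outerplanar and has treewidth at most 2.

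Now glue $B_1$ and $B_2$ along a cycle $C$ with rows $a,b$ and columns $u,v$. Both signings have product $-1$ on $C$, so we can negate rows and columns of $B_2$ to make them agree there.

Every 4-cycle of the union lies in $B_1$ or in $B_2$. Otherwise it would have opposite vertices in $B_1-C$ and $B_2-C$. Its other two vertices would lie on $C$ and have three common neighbors in $B_1$, contrary to (a). Hence (a) is preserved.

Keep the schemes of all rows outside $C$. For $i\in\{a,b\}$ put

$$\Lambda_i=\Lambda_i^1+\Lambda_i^2-2\chi_i^{uv},\qquad G_i=G_i^1\cup G_i^2.$$

The two graphs meet in the edge $uv$, so their union has treewidth at most 2. By (b), $\mathbb E_\nu\Lambda_i$ is at least each of $\mathbb E_\nu\Lambda_i^1$ and $\mathbb E_\nu\Lambda_i^2$. This preserves (b) and (C3).

For (C1), let row $i$ be mixed. If $\chi_i^{uv}=1$, it is mixed on both sides, and $\Lambda_i\ge2+2-2$. If $\chi_i^{uv}=0$, it is mixed on at least one side, and again $\Lambda_i\ge2$.

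For (C2), note that $\chi_a^{uv}+\chi_b^{uv}=1$ because $C$ has product $-1$. If the sides have $n_1$ and $n_2$ rows, then $n=n_1+n_2-2$. The expected total is at most $(2n_1-2)+(2n_2-2)-2=2n-2$. $\square$

*Proof of Proposition 1.* Suppose first that $n\le2$ or that the incidence graph is the Heawood graph. Rows have at most three entries, so twice the indicator of being mixed is a nonnegative integer combination of tests. Take this as $\Lambda_i$. Since $n\le7$, local distributions are ordinary distributions, and (C2) holds because some row is always unmixed.

Otherwise, apply Lemma 3 in the planar case. The incidence graph is 2-connected, since it is connected and each edge lies in a perfect matching. In the 2-connected case, apply the structure theorem and Lemma 4, and delete the additional entries. There are at most $n$ planar pieces, so the coefficients are polynomially bounded.

We now have a scheme for some signing $S'$ of the incidence graph. Negate rows so that $S'$ has positive diagonal. By (C1)–(C3), no $\sigma$ mixes all its rows, so $S'$ also defines an odd signing of $D$. The edgewise product of the two signings of $D$ has no odd cycle. By Lemma 2, $S_{ij}=z_iz_jS'_{ij}$ for some $z$, and the scheme transfers to $S$. $\square$

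### 3.3 Preparing the Oracle

We make the oracle exact and the dependencies strict. Let $\eta=\varepsilon/(4\Gamma)$ and

$$d_i(x,y)=L\sum_j\bigl(-S_{ij}(x_j-y_j)\bigr)_+.$$

This function satisfies the triangle inequality. The conditions on $F_i$ in Definition 2 say exactly that $F_i(x)-F_i(y)\le d_i(x,y)$ for all $x,y$.

Suppose earlier queries $y$ to $F_i$ have recorded answers $v_y$. At a new query $x$, move the oracle's answer to the nearest point of

$$\Bigl[\max_y\bigl(v_y-d_i(y,x)\bigr),\ \min_y\bigl(v_y+d_i(x,y)\bigr)\Bigr]$$

and record it. By induction this interval is nonempty, its lower end is at most $F_i(x)+\eta$, and its upper end is at least $F_i(x)-\eta$. So the answer remains $\eta$-accurate. At any time, all recorded answers are exact values of

$$\hat F_i(x)=\min\Bigl(F_i(x)+\eta,\ \min_y\bigl(v_y+d_i(x,y)\bigr)\Bigr).$$

This function is within $\eta$ of $F_i$ and has the same monotonicity and Lipschitz properties. Our algorithm is deterministic, so any finite run is also a run with an exact oracle for such a function. We may thus treat $\hat F$ as fixed.

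Let $\mu$ be the largest power of two not exceeding $\varepsilon/(8n\Gamma)$, and put

$$g_i(x)=x_i-\hat F_i(x)+\mu\sum_{j\ne i}S_{ij}x_j.$$

If $S_{ij}\ne0$, then $S_{ij}g_i$ increases in $x_j$ at a rate between $\mu$ and $L+1$. Otherwise $g_i$ does not depend on $x_j$. The map $x\mapsto x-g(x)$ sends $[-2,2]^n$ into itself, so $g$ has a zero $\tilde x$ there. By Lemma 1, $\tilde x$ is within $\Gamma(\eta+2n\mu)\le\varepsilon/2$ of the fixed point of $F$. It remains to approximate $\tilde x$.

### 3.4 Balanced Queries

Fix a counting scheme. Let $W$ be a polynomially bounded integer that is at least 1 plus the sum of the absolute coefficients in any $\Lambda_i$. Set

$$m=48n^2W,\qquad R=8n(L+1)/\mu,\qquad \tau_k=\delta R^k,\qquad \rho=\tau_{m+1},$$

where $\delta$ is the largest power of two for which $\rho\le\varepsilon/14$. All these numbers have polynomial length.

Candidate coordinates lie in $Y=\delta\mathbb Z\cap[-2,2]$, and query coordinates lie in $Q=(\delta\mathbb Z+\delta/2)\cap[-3,3]$. Let $y^*\in Y^n$ be a point nearest to $\tilde x$.

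We locate one coordinate $o$ at a time. Choose a spanning tree of $D$ directed away from $o$, with parent map $\pi$. Set $z_o=1$ and $z_i=\operatorname{sign}(\pi(i)\to i)\,z_{\pi(i)}$. Then

$$S_{ii}z_i=-S_{i,\pi(i)}z_{\pi(i)}\qquad(i\ne o).\tag{2}$$

We use $z$ to break ties at each scale $k=1,\dots,m$. For $y\in Y^n$ and $q\in Q^n$, define

$$\sigma^k_j=\operatorname{sign}(y_j-q_j+\tau_kz_j)\in\{\pm1\}.$$

For $s\in\{\pm1\}$ and $i\ne o$, let $I_i^{s,k}$ indicate that $\sigma_i^k=s$. Let $I_o^{s,k}$ indicate the stronger condition $s(y_o-q_o)>\tau_{k+1}$. The *score* is

$$A_i^s(y,q)=\frac1m\sum_{k=1}^mI_i^{s,k}\Bigl(1-\tfrac12\Lambda_i(\sigma^k)\Bigr).$$

For fixed $q$, it is a combination of $[0,1]$-valued functions of at most three coordinates of $y$, with total absolute coefficient at most $W$.

Every answer bounds one of the two scores of the true solution.

**Lemma 5** (Valid Cuts)**.** *If $s\,g_i(q)\ge0$, then $A_i^s(y^*,q)\le1/m$.*

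*Proof.* Each summand is at most 1 by (C3), so it suffices to show that at most one is positive. If summand $k$ is positive, then $\sigma_i^k=s$, and row $i$ is unmixed by (C1). For all $j$ with $S_{ij}\ne0$, this gives

$$sS_{ij}(y_j^*-q_j)>-\tau_k\,sS_{ij}z_j.\tag{3}$$

In particular, $sS_{ij}(\tilde x_j-q_j)\ge-2\tau_k$ for all $j$.

Suppose that $i\ne o$ and that a later summand $k'>k$ is also positive. By (2), some $j\in\{i,\pi(i)\}$ has $sS_{ij}z_j=-1$. For this $j$, inequality (3) at scale $k'$ gives

$$sS_{ij}(\tilde x_j-q_j)\ge\tau_{k+1}/2.$$

If $i=o$, the same bound holds for $j=o$ by the definition of $I_o^{s,k}$. In either case,

$$s\bigl(g_i(\tilde x)-g_i(q)\bigr)\ge\mu\tau_{k+1}/2-2n(L+1)\tau_k>0.$$

Since $g_i(\tilde x)=0$, this contradicts $s\,g_i(q)\ge0$. $\square$

While coordinate $o$ is uncertain, some query has both expected scores large.

**Lemma 6** (Balanced Query)**.** *Let $b-a>2\rho$, and let $\nu$ be a local distribution on $Y^n$ with*

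$$\Pr\nolimits_\nu(y_o\le a)=\Pr\nolimits_\nu(y_o\ge b)=1/2.\tag{4}$$

*Then there are $i$ and $q\in Q^n$ such that $\mathbb E_\nu A_i^s(y,q)\ge1/(8n)$ for both signs $s$.*

*Proof.* Write $\bar A_i^s(q)=\mathbb E_\nu A_i^s(y,q)$. For $i\ne o$, the two indicators sum to 1. For $i=o$, they do so except on the event $|y_o-q_o|\le\tau_{k+1}$. By (4), this event has probability at most $1/2$. By (C3), the conditional expectation of $1-\Lambda_o/2$ on it is at most 1. Thus (C2) gives, for every $q$,

$$\sum_i\bigl(\bar A_i^+(q)+\bar A_i^-(q)\bigr)\ge n-(n-1)-\tfrac12=\tfrac12.\tag{5}$$

Next we bound how fast scores vary. Define the nondecreasing function $\Phi_j:Q\to[0,3]$ by

$$\Phi_j(t)=\frac1m\sum_{k=1}^m\Bigl(\Pr(y_j+\tau_kz_j<t)+\Pr(y_j-\tau_{k+1}<t)+\Pr(y_j+\tau_{k+1}<t)\Bigr).$$

Moving $q_j$ from $t$ to $t'$ affects a term of a score only if it passes one of these thresholds. Hence

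$$\text{each }\bar A_i^s\text{ changes by at most }W|\Phi_j(t)-\Phi_j(t')|.\tag{6}$$

For fixed $y_j$, each of the three families of thresholds consists of distinct multiples of $\delta$. So one step in $Q$ changes $\Phi_j$ by at most $3/m$, even if $\nu$ has large atoms.

Put $\beta_i=(\bar A_i^+)_+-(\bar A_i^-)_+$. At the smallest value of $q_i$ we have $A_i^-=0$, so $\beta_i\ge0$. At the largest, $\beta_i\le0$. Interpolate $\beta$ multilinearly on the grid cells. By the Poincaré–Miranda theorem the interpolation has a zero. A corner $q$ of the cell containing it satisfies

$$|\beta_i(q)|\le6nW/m=1/(8n)\qquad\text{for all }i.$$

By (5), some $\bar A_i^s(q)$ is at least $1/(4n)$. The other score of that row is then at least $1/(8n)$. $\square$

The point $q$ comes from a fixed-point theorem, but we need only the part of it that concerns one row. That part can be found directly.

Call $\nu$ *explicit* if each coordinate is partitioned into polynomially many intervals, each $\nu_T$ is uniform on every product of intervals, and the masses of these products are given.

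**Lemma 7.** *If $\nu$ in Lemma 6 is explicit, we can find in polynomial time $i$ and $q$ with both expected scores at least $1/(16n)$.*

*Proof.* Let $\theta$ be a sufficiently small inverse polynomial in $n$. By binary search, choose one point of $Q$ from each nonempty level set of $\lfloor\Phi_j/\theta\rfloor$. By (6), restricting all coordinates to these points costs at most $nW\theta$ in either score.

Try every row $i$ and every remaining value of $q_i$. Each expected score is now a constant plus a sum, over edges $jk$ of $G_i$, of computable functions of $(q_j,q_k)$. Round their values to multiples of $\theta$, at total cost at most $n^2\theta$. The two sums then have polynomially many possible values.

Dynamic programming over a width-2 tree decomposition of $G_i$ lists all attainable pairs of sums, with an assignment attaining each. Choose a pair that maximizes the smaller score. Coordinates on which these scores do not depend are arbitrary. For small enough $\theta$, the total loss is at most $1/(16n)$. $\square$

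### 3.5 The Algorithm

*Proof of Theorem 1.* Given $o$ and $b-a>2\rho$, we show how to certify one of the statements $y_o^*>a$ and $y_o^*<b$.

Maintain a list of *cuts* $\mathbb E_\nu A_i^s(y,q)\le1/m$, initially empty. Let $P$ be the polytope of local distributions on $Y^n$ that satisfy (4) and all cuts. Let $H(\nu)$ be the sum of the Shannon entropies of all marginals $\nu_T$, so that

$$0\le H(\nu)\le7n^7\ln|Y|.$$

Put $\gamma=1/(24nW)$. While $P$ is nonempty, repeat:

1. Find an explicit $\nu\in P$ with $H(\nu)\ge\max_PH-\gamma^2/2$.
2. Find $i$ and $q$ by Lemma 7.
3. Evaluate $g_i(q)$, choose $s$ with $s\,g_i(q)\ge0$, and add the corresponding cut.

*Number of rounds.* The new cut is violated by $\nu$ by at least $1/(16n)-1/m\ge1/(24n)$. So every $\nu'$ in the new polytope has a marginal at total variation distance at least $\gamma$ from that of $\nu$. Concavity of entropy and Pinsker's inequality give

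$$H\bigl(\tfrac12(\nu+\nu')\bigr)\ge\tfrac12\bigl(H(\nu)+H(\nu')\bigr)+\gamma^2/2.$$

The midpoint belongs to the old polytope. It follows that the maximum of $H$ falls by at least $\gamma^2/2$ in each round. Hence $P$ becomes empty after polynomially many rounds.

*Cost of a round.* Each cut compares a coordinate with $O(m)$ thresholds. Together with $a$ and $b$, these divide each coordinate into polynomially many intervals. Resampling the coordinates independently and uniformly within their intervals preserves consistency and all constraints, and does not decrease $H$. It therefore suffices to optimize over explicit distributions.

There is one variable $p$ for the mass of each product of at most seven intervals. The constraints are linear. A product with $N$ points contributes $-p\ln p+p\ln N$ to $H$. Approximating these concave functions by rational piecewise linear ones to inverse polynomial accuracy turns step 1 into a linear program of polynomial size. The same program detects emptiness.

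*Conclusion.* Once $P$ is empty, keep the cuts and drop (4). Test by linear programming whether they allow $\Pr(y_o\le a)=1$, and whether they allow $\Pr(y_o\ge b)=1$. They cannot allow both, since the average of two such distributions would lie in $P$. By Lemma 5, the point mass at $y^*$ satisfies every cut. An infeasible test thus certifies $y_o^*>a$ or $y_o^*<b$, respectively.

Starting from $[-2,2]$, repeatedly take $a$ and $b$ to be the trisection points of the current interval. This confines $y_o^*$ to an interval of length at most $6\rho$. Do so for every $o$. The resulting vector is within $7\rho\le\varepsilon/2$ of $\tilde x$, and hence within $\varepsilon$ of the fixed point of $F$. Truncating it to $[0,1]^n$ does not increase the latter distance. $\square$

## 4 The Complexity of Clearing Arbitrary Odd Networks

We now remove the assumptions on connectivity and planarity.

**Theorem 2.** *Let $D$ be any odd signed digraph. Given $D$, $L$ and an oracle for a map $F$ that respects $D$ with constant $L$, we can deterministically compute the unique fixed point of $F$ to within distance $\varepsilon$ in time*

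$$\bigl(n+\log L+\log(1/\varepsilon)\bigr)^{O(1+\log n)}.$$

*The time is polynomial if every component of $D$ is 2-connected or has a planar incidence graph. In particular, these bounds hold for the clearing vector of a non-degenerate financial network without default costs whose dependency graph is odd, up to a factor polynomial in the input length.*

The idea is to find a set of banks that splits the network into small components, and whose interactions through the rest of the network form a 2-connected odd graph.

### 4.1 Finding a Core

**Lemma 8** (Core)**.** *Let $D$ be odd and strongly connected. In polynomial time we can find a nonempty vertex set $K$ and an odd 2-connected digraph $D_K$ on $K$ such that:*

1. *every path of $D$ between distinct vertices of $K$, with interior outside $K$, has the endpoints and sign of an edge of $D_K$;*
2. *every component of $D-K$ has at most $n/2$ vertices.*

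*Proof.* Start with all vertices and $D_K=D$. We maintain properties 1 and 2, and keep $D_K$ odd and strongly connected.

Suppose $D_K-v$ is not strongly connected. Partition $K\setminus\{v\}$ into nonempty sets $X_1,X_2$ with no edge from $X_2$ to $X_1$. For either $X=X_1$ or $X=X_2$, form a graph on $K\setminus X$ as follows. For each path of $D_K$ between distinct remaining vertices with interior in $X$, include an edge with the same endpoints and sign.

The new graph is strongly connected. It inherits property 1, because a path in $D$ can be split at its vertices in $X$.

It is also odd. A defining path with nonempty interior in $X_1$ starts at $v$, and one with nonempty interior in $X_2$ ends at $v$. A cycle of the new graph therefore uses at most one such path, and it expands to a cycle of $D_K$ with the same sign. In particular, the new graph has no parallel edges of opposite signs, so it can be computed by graph search.

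At least one choice of $X$ preserves property 2. Otherwise, for $t=1,2$, the graph $D-(K\setminus X_t)$ has a component $C_t$ with more than $n/2$ vertices. By property 2 for $K$, the set $C_t$ meets $X_t$. Since $C_1$ and $C_2$ intersect, $D-v$ contains a path from $X_2$ to $X_1$. A shortest such path has interior outside $K$, contrary to property 1.

Make a choice that preserves property 2, and repeat until $D_K$ is 2-connected. $\square$

For $u\in\mathbb R^K$, let $\xi(u)$ be the completion from Lemma 1 that satisfies all equations outside $K$. Define the *reduced map* by $F^K_i(u)=F_i(\xi(u))$ for $i\in K$.

**Lemma 9** (Reduced Map)**.** *The map $F^K$ respects $D_K$ with constant $nL^2\Gamma$.*

*Proof.* The Lipschitz bound follows from Lemma 1. Let $u$ and $u'$ differ only in coordinate $j$. Put $\Delta=\xi(u)-\xi(u')$, and let $J$ be as in (1).

Consider $k\notin K$ with $\Delta_k\ne0$. We have $\Delta_k=\sum_lJ_{kl}\Delta_l$ and $J_{kk}\le0$. So some edge $l\to k$ has $\Delta_l\neq0$ and sign $\operatorname{sign}(\Delta_l\Delta_k)$. Following such edges backward cannot repeat a vertex, since that would give an even cycle. We must therefore reach $K$, and we reach it at $j$.

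Now suppose that $w=F_i^K(u)-F_i^K(u')\ne0$ for some $i\ne j$. Some term $J_{ik}\Delta_k$ has the sign of $w$. Tracing back from $k$ gives a path from $j$ to $i$ with interior outside $K$ and sign $\operatorname{sign}(w\Delta_j)$. By Lemma 8, $D_K$ has an edge $j\to i$ of that sign, as required.

For $i=j$, the same argument would give an even cycle if $w\Delta_j>0$. Thus $F_j^K$ is nonincreasing in $u_j$. $\square$

### 4.2 The Recursion

*Proof of Theorem 2.* We solve the equations on a vertex set, given rational values for all other coordinates. Process its components in topological order, solving each to within $\varepsilon'=\varepsilon/(\Gamma(1+nL))$ given the values already computed. Every residual $|f_i|$ is then at most $(1+nL)\varepsilon'$. By Lemma 1 the overall error is at most $\varepsilon$. Together with Theorem 1, this proves the polynomial case.

For a general component, find a core $K$ and apply Theorem 1 to $F^K$, as Lemma 9 allows. Its fixed point is the restriction of the component's solution to $K$. To evaluate $F^K(u)$, approximate $\xi(u)$ by a recursive call. Once the coordinates in $K$ are known, one more call supplies the others.

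Component sizes halve at each level, so the depth is $O(1+\log n)$. Each call makes polynomially many recursive calls.

It remains to check precision. Every recursive call concerns the original map $F$, with its original constant $L$. By Lemmas 1 and 9 and the oracle accuracy in Theorem 1, it needs only $\operatorname{poly}(n,\log L)$ more bits of accuracy than its parent. The length of a query point affects the cost of evaluating $F$, but not the accuracy required below it. All numbers therefore have polynomial length, and the time bound follows. $\square$

The theorem also applies outside finance. A matrix is *sign-nonsingular* if every matrix with the same sign pattern is nonsingular.

**Corollary 1.** *Let $M$ be a rational sign-nonsingular matrix with positive diagonal, and let $b$ be a rational vector. The linear complementarity problem $x\ge0$, $Mx+b\ge0$, $x^\top(Mx+b)=0$ can be solved exactly in quasi-polynomial time.*

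*Proof.* The digraph with edge signs $-\operatorname{sign}M_{ij}$ is odd (Bassett, Maybee and Quirk, 1968). So all principal minors of $M$ are positive, and the problem has a unique solution $x^*$, which is rational and of polynomial length. Choose $N>\|x^*\|$ of polynomial length by Cramer's rule. Then $x^*/N$ is the fixed point of

$$F_i(x)=\Bigl[-\Bigl(b_i/N+\sum_{j\ne i}M_{ij}x_j\Bigr)\big/M_{ii}\Bigr].$$

Apply Theorem 2 with polynomially many bits of accuracy, and round by continued fractions. $\square$

## 5 The Complexity of Networks with Cycles of Both Parities

For $p,q\in\{0,1,2,\dots,\infty\}$, let $\mathrm{Clearing}(p,q)$ be the following problem. The input is an error $\varepsilon$ in binary and a non-degenerate network without default costs. Some set of at most $p$ banks meets every even cycle, and some set of at most $q$ banks meets every odd cycle. The task is to find an $\varepsilon$-solution.

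**Theorem 3.**

1. *If $p\le1$, then $\mathrm{Clearing}(p,q)$ can be solved in quasi-polynomial time.*
2. *If $q=0$, then it lies in PLS and has an FPTAS.*
3. *If $p\ge2$ and $q\ge1$, then it is PPAD-complete, even if a single funded bank writes all CDSs.*

### 5.1 Few Cycles of One Parity

*Proof of Theorem 3, part 1.* Let bank $o$ meet all even cycles. For $t\in[0,1]$, let $\xi(t)$ be the completion of $r_o=t$ from Lemma 1. The function $\psi(t)=t-F_o(\xi(t))$ satisfies $\psi(0)\le0\le\psi(1)$, and its Lipschitz constant has polynomial length.

Theorem 2 approximates $\xi$, and hence $\psi$. Bisect, stopping when a computed value is too close to zero to determine its sign. At sufficient accuracy this gives an $\varepsilon$-solution after polynomially many evaluations. If $o$ is unknown, try every bank within the time bound and check the outputs. $\square$

The second part is a direct extension of the known FPTAS.

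*Proof of Theorem 3, part 2.* Process the components in topological order. In each, take $z$ from Lemma 2 and replace $r_i$ by $1-r_i$ wherever $z_i=-1$. The update function becomes order-preserving.

Round its values down to multiples of $1/\lceil1/\varepsilon\rceil$. Iteration from the top of this grid reaches a fixed point within $n\lceil1/\varepsilon\rceil$ steps, and any such point has residual at most $\varepsilon$. Finding one is also in PLS (Etessami, Papadimitriou, Rubinstein and Yannakakis, 2020). Since PLS is closed under Turing reductions (Buss and Johnson, 2012), the whole problem is in PLS. $\square$

### 5.2 Reducing Two-Dimensional Circuits to Financial Networks

We start from the following result. The passage from exact to approximate fixed points is due to Etessami and Yannakakis (2010).

**Theorem** (Mehta, 2018)**.** *Let $G:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants, addition, maximum, and multiplication by rational constants. Given $G$ and $\varepsilon$ in binary, finding $x$ with $\|G(x)-x\|\le\varepsilon$ is PPAD-hard.*

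Our network has one funded CDS writer and one outside creditor. Every bank other than the creditor owes 1 to it. Neither of these two banks lies on a cycle, and all edges between other banks are negative. The gadget below is a variant of the cutoff gadget of Schuldenzucker, Seuken and Battiston (2017).

**Lemma 10** (Monotone Gadget)**.** *For rational $\theta$ and rational $c_j\ge0$, two banks $u,v$ implement $r_v=[\theta+\sum_jc_jr_j]$, with edges from the inputs to $u$ and from $u$ to $v$.*

*Proof.* Let $C=\max(1,\theta+\sum_jc_j)$. Give $u$ external assets $1-(\theta+\sum_jc_j)/C$ and a CDS of notional $c_j/C$ on each input $j$. Its clearing equation gives

$$1-r_u=\Bigl(\theta+\sum_jc_jr_j\Bigr)_+\big/C.$$

Give $v$ no external assets and a CDS of notional $C$ on $u$. $\square$

*Proof of Theorem 3, part 3.* Membership in PPAD follows from the Lipschitz bound on $F$ (Etessami and Yannakakis, 2010).

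For hardness, first rewrite the circuit with gates $[\theta+\sum_jc_jx_j]$, where the $c_j$ may have either sign. To do so, encode each intermediate value $w$ as $1/2+w/N$ for a sufficiently large $N$ of polynomial length. Use $\max(w,w')=w+(w'-w)_+$, and undo the encoding at the outputs.

Next, compute each value $x$ together with its complement $\bar x=1-x$. The identities $1-[w]=[1-w]$ and $-x=\bar x-1$ make all coefficients nonnegative. Lemma 10 then implements the whole circuit, provided that the complements of the two inputs are available.

Let banks $a,b$ carry the inputs. In the spirit of the pseudo-complements of Berkowitz (1982), one further bank supplies both complements. Give a bank $h$ no external assets and CDSs of notional $1/2$ on each of $a$ and $b$. Then $r_h=1-(r_a+r_b)/2$, so

$$1-r_a=[2r_h+r_b-1],\qquad1-r_b=[2r_h+r_a-1].$$

Both are monotone gadgets. Finally, identify $a$ and $b$ with the two output banks.

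Deleting $a$ and $b$ leaves an acyclic graph, so they meet all even cycles. A cycle avoiding $h$ alternates between first and second banks of gadgets and is even. So $h$ meets all odd cycles.

In an $\varepsilon'$-solution, the writer's recovery rate is at least $1-\varepsilon'$. Each intended bank equation therefore holds up to $\varepsilon'$ times one plus the total notional. Along the acyclic part, these errors grow by a factor of polynomial length. For a suitable $\varepsilon'$ of polynomial length, $(r_a,r_b)$ is an $\varepsilon$-approximate fixed point of $G$. $\square$

## 6 Conclusion

Naked positions on cycles do not by themselves explain the PPAD-hardness of clearing. Without default costs, any amount of self-correcting feedback can be handled in quasi-polynomial time, and any amount of self-reinforcing feedback leaves an FPTAS. Hardness comes from their combination. At exponentially small error, it appears as soon as we allow two banks to meet the even cycles and one to meet the odd ones.

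For a regulator, parity has the advantage that it can be read from the dependency graph before the size of a shock is known, provided that no bank exposed to the shock is treated as funded. Our results are not yet a practical method, however. The polynomial in Theorem 1 has high degree. Moreover, an ordinary debt cycle is even, so networks with many disjoint debt cycles fall outside Theorem 2.

Three questions remain. Can all odd networks be cleared in polynomial time? Only the recursion in Section 4 prevents this at present. Can the algorithm accommodate debt cycles, which pass losses on without amplifying them? And what is the classification for constant $\varepsilon$, where the reduction of Section 5 does not apply?
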